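# Cadzow Projected Gradient Descent for Generalized Finite Rate of Innovation: An Elementary Proof of Local Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Cadzow projected gradient descent (GCPGD) recovers a stream of Diracs from noisy linear measurements. Besson recently proved that, near the true signal, it converges linearly down to an error proportional to the noise. That proof assumes nontangentiality and relies on the Andersson–Carlsson theory of alternating projections on manifolds. We give a short proof by linear algebra. An annihilating filter shows that, near the true signal, a Toeplitz matrix close to rank $K$ is comparably close to a Toeplitz matrix of rank $K$. It follows that a weighted sum of two distances never increases during Cadzow denoising, and the convergence theorem follows from this. The rate and the error bounds are unchanged, nontangentiality is not assumed, and the radius of the basin is explicit.

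## I. Introduction

The finite-rate-of-innovation (FRI) theory of Vetterli, Marziliano and Blu [1], [2] concerns the sampling of signals described by finitely many parameters per unit of time. Its basic example is a periodic stream of $K$ Diracs, which is determined by a vector $x^\star$ of $N\ge 2K+1$ consecutive Fourier coefficients. In the generalized problem of Pan, Blu and Vetterli [3], one must recover $x^\star$ from $y=Gx^\star+\eta$, where $G$ is a known matrix and $\eta$ is noise.

Simeoni *et al.* [4] proposed to alternate gradient steps with Cadzow denoising [5], which projects in turn onto the matrices of rank at most $K$ and onto the Toeplitz matrices. Besson [6] introduced a relaxed and preconditioned variant, GCPGD. The main result of that paper, [6, Theorem 2], gives a basin of attraction, a linear rate and a noise floor, all independent of the number $n$ of Cadzow cycles.

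The difficult step is to show that the denoiser multiplies the distance to $x^\star$ by at most $1+\varepsilon$, uniformly in $n$. In [6], the Toeplitz matrices of rank $K$ are treated as a manifold and $x^\star$ is assumed to be a nontangential point. The theorem of Andersson and Carlsson [7] then locates the limit of the alternating projections, and a curvature estimate controls the intermediate iterates. The resulting radius is not constructive.

General results on alternating projections offer another route. Hesse and Luke [8] derive linear convergence from a linear error bound, that is, a bound on the distance to an intersection by a multiple of the distances to the two sets. For nontangential manifolds, such a bound follows from the theory of intrinsic transversality [9]; see Chen, He and Huang [10, Lemma 2.1], who also study the limit map. This route still requires the manifold structure and the nontangentiality hypothesis. For arbitrary affine sections of a rank constraint, Hölder error bounds are available [11].

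In this work, we obtain the linear error bound directly from the Toeplitz structure. Our contributions are the following.

- We prove the error bound at every stream of $K$ Diracs, by applying one annihilating filter to the first and last columns of the Toeplitz matrix.
- We obtain the factor $1+\varepsilon$ from one monotone quantity, without studying the limit of the Cadzow iterates.
- We recover all of [6, Theorem 2] without nontangentiality. The basin has an explicit radius, and the constants can be chosen independently of the signal.

The argument uses the Eckart–Young–Mirsky theorem, Weyl's inequality and the invertibility of Vandermonde matrices. Two short steps, the one-step estimate and the outer recursion, follow [6] and are proved here in full.

Section II treats the denoiser, Section III treats GCPGD, and Section IV concludes. The proofs are collected in the supplementary material, where Sections S.I–S.IV make up the whole proof of the main theorem.

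## II. Quasi-Nonexpansiveness of Cadzow Denoising

### A. Preliminaries

Let $N=2M+1$ and $1\le K\le P\le M$, as in the algorithm of [6]. For $x=(x_0,\dots,x_{N-1})\in\mathbb C^N$, put
$$T_P(x)=(x_{P+i-j})_{0\le i<N-P,\ 0\le j\le P}.$$
Let $\Gamma$ be the diagonal matrix whose $m$th entry counts the occurrences of $x_m$ in $T_P(x)$. Then
$$\|x\|_\Gamma:=\|\Gamma^{1/2}x\|_2=\|T_P(x)\|_F\le\sqrt{P+1}\,\|x\|_2 .$$

Among the $(N-P)\times(P+1)$ matrices, let $\mathbb T_P$ be the Toeplitz subspace and $\mathcal H_K$ the set of matrices of rank at most $K$. Their intersection $\mathcal E=\mathbb T_P\cap\mathcal H_K$ is closed. We use two standard facts [12].

- *Eckart–Young–Mirsky.* Truncating a singular value decomposition of $X$ after $K$ terms gives a nearest point $\hat X$ of $\mathcal H_K$ in Frobenius norm. It is unique if $\sigma_{K+1}(X)<\sigma_K(X)$.
- *Weyl.* $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_2$ for all $i$.

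Let $\Pi_{\mathbb T_P}$ be the orthogonal projection onto $\mathbb T_P$. One Cadzow cycle and the Cadzow denoiser are
$$F(X)=\Pi_{\mathbb T_P}\hat X,\qquad H_n=T_P^{-1}\circ F^n\circ T_P .$$
When $\sigma_K(X)>0$, write $\rho(X)=\sigma_{K+1}(X)/\sigma_K(X)$. For $\delta\in(0,1)$, the tube $\mathcal G_\delta$ consists of the matrices with $\sigma_K(X)>0$ and $\rho(X)\le1-\delta$.

Throughout, $x^\star$ is a fixed FRI signal:
$$x^\star_m=\sum_{k=1}^K a_kz_k^{m-M},$$
with nonzero amplitudes $a_k$ and distinct nodes $z_k$ on the unit circle. With the Vandermonde matrices $V=(z_k^i)_{i,k}$ and $V'=(z_k^{-j})_{j,k}$, we have
$$X^\star:=T_P(x^\star)=V\operatorname{diag}(a_kz_k^{P-M})\,V'^{\,T}.$$
Thus $X^\star$ has rank $K$, and $\sigma_K:=\sigma_K(X^\star)>0$.

**Definition 1 (Three Distances).** In the Frobenius norm, set
$$d(X)=\operatorname{dist}(X,\mathcal H_K),\qquad D(X)=\operatorname{dist}(X,\mathcal E),\qquad e(X)=\|X-X^\star\|_F .$$

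Since $X^\star\in\mathcal E\subset\mathcal H_K$, these satisfy
$$\sigma_{K+1}(X)\le d(X)\le D(X)\le e(X).\tag{1}$$

We need two constants. First, let $J$ be the matrix that selects the first $K$ rows. The square Vandermonde matrix $JV$ is invertible, and $R=V(JV)^{-1}$ satisfies $JR=I$. Hence
$$X^\star=RJX^\star,\qquad \beta:=\|R\|_2\ge1.\tag{2}$$

Second, for a unit vector $h\in\mathbb C^{K+1}$, define the filter $C_h:\mathbb C^N\to\mathbb C^{N-K}$ by
$$(C_hx)_i=\sum_{j=0}^K h_jx_{K+i-j},\qquad 0\le i<N-K .$$
The rows of $C_h$ are successive shifts of one unit vector, so they are linearly independent. By compactness of the unit sphere,
$$\gamma:=\min_{\|h\|_2=1}\sigma_{N-K}(C_h)\in(0,1].$$
Finally, set
$$\kappa=\frac{8\beta\sqrt{P+1}}{\gamma},\qquad \theta=\frac1{3\kappa^2}.$$

### B. From an Error Bound to Quasi-Nonexpansiveness

Our first lemma reverses the middle inequality of (1), up to a constant.

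**Lemma 1 (Error Bound).** *If $X\in\mathbb T_P$ and $e(X)\le\sigma_K/(4\beta)$, then $D(X)\le\kappa\,d(X)$.*

*See Section S.I for the proof.*

Annihilating filters are the basic tool of FRI [1], and projecting onto the kernel of a filter is standard in structured low-rank approximation [13]. The point here is that a filter computed from just $K+1$ columns of $\hat X$ nearly annihilates the entire signal.

The second lemma is [6, Lemma 1] with one term dropped. It is a quantitative form of the prox-regularity of $\mathcal H_K$ shown by Luke [14].

**Lemma 2 (One-Step Estimate).** *If $\sigma_K(X)>0$ and $\rho(X)<1$, then for every $Y\in\mathcal E$,*
$$(1-\rho(X))\,\|F(X)-Y\|_F^2\le\|X-Y\|_F^2-d(X)^2 .$$

*See Section S.II for the proof.*

We use Lemma 2 twice. With $Y$ nearest to $X$, it combines with Lemma 1, as in [8], to show that a cycle decreases $D$ by at least $\theta D$. With $Y=X^\star$, it shows that a cycle near $X^\star$ increases $e$ by at most $\varepsilon\theta D$. Therefore $e+\varepsilon D$ does not increase, which gives the following theorem.

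**Theorem 1 (Local Regularity of the Denoiser).** *For $\delta\in(0,1)$ and $\varepsilon\in(0,1]$, let*
$$r_0=\frac{\varepsilon\theta}{4}\,\sigma_K,\qquad r_\delta=\frac{1-\delta}{2-\delta}\,\sigma_K,\qquad r=\min\Big\{r_0,\frac{r_\delta}{1+\varepsilon}\Big\}.$$
*If $\|x-x^\star\|_\Gamma\le r$, then the iterates $X_n=F^n(T_P(x))$ are uniquely defined and satisfy, for all $n\ge0$:*

1. *Tube invariance: $X_n\in\mathcal G_\delta$ and $e(X_n)\le r_\delta$.*
2. *Approximate quasi-nonexpansiveness: $\|H_n(x)-x^\star\|_\Gamma\le(1+\varepsilon)\|x-x^\star\|_\Gamma$.*
3. *Linear contraction: $D(X_n)\le(1-\theta)^nD(X_0)$.*

*See Section S.III for the proof.*

**Remark 1 (Size of the Radius).** The ratio $r_0/(\varepsilon\sigma_K)$ is bounded below in terms of the dimensions alone. Indeed, $\gamma$ depends only on $N$ and $K$. Row $i$ of $R$ lists the coefficients of the remainder of $z^i$ modulo $\prod_k(z-z_k)$. These coefficients are polynomials in the nodes, so $\beta$ is bounded over all nodes on the unit circle, however close together they are.

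One may also replace $\gamma$ by the explicit lower bound $2^{1-N}$. To see this, note that $C_h^T$ acts on coefficient vectors as multiplication by $p_h(z)=\sum_jh_jz^{K-j}$. The Mahler measure $\mathrm m$ is multiplicative and satisfies $\mathrm m(f)\le\|f\|_2\le2^{\deg f}\mathrm m(f)$ [15, Sec. 6.6]. Hence $\|p_hg\|_2\ge2^{1-N}\|g\|_2$ whenever $\deg g<N-K$.

The inner rate in part 3 plays no role in Section III. For completeness, we also recover the sharper inner rate of [6, Theorem 1]. Let $\mathcal S$ be the tangent space at $X^\star$ to the manifold of rank-$K$ matrices. Let $\mathcal T$ be the span of the images under $T_P$ of the vectors $(z_k^m)_m$ and $(mz_k^m)_m$, $1\le k\le K$. Nontangentiality means that $\mathbb T_P\cap\mathcal S=\mathcal T$. In that case, let $c<1$ be the cosine of the smallest angle between $\mathbb T_P\ominus\mathcal T$ and $\mathcal S\ominus\mathcal T$.

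**Proposition 1 (Sharper Inner Rate).** *If $X^\star$ is nontangential and $\bar c\in(c^2,1)$, then Theorem 1 holds with $\bar c$ in place of $1-\theta$, after decreasing $r_0$ by an amount independent of $n$.*

*See Section S.V for the proof.*

## III. Generalized Cadzow Projected Gradient Descent

Let $G\in\mathbb C^{L\times N}$ and $y=Gx^\star+\eta$. Given a starting vector $x_0$, a number of cycles $n$, a step size $\tau$ and a relaxation parameter $\alpha\in(0,1]$, GCPGD [6, Algorithm 1] computes the vectors
$$
\begin{aligned}
v_{k+1}&=x_k-2\tau\,\Gamma^{-1}G^H(Gx_k-y),\\
x_{k+1}&=\alpha H_n(v_{k+1})+(1-\alpha)v_{k+1}.
\end{aligned}\tag{3}
$$
Write $\|G\|_\Gamma$ and $\mu$ for the maximum and the minimum of $\|Gu\|_2$ over $\|u\|_\Gamma=1$. As observed in [6], this $\mu$ equals the restricted injectivity constant used there.

**Theorem 2 (Local Convergence and Stability of GCPGD).** *Assume $\mu>0$. Fix $\delta\in(0,1)$, $\alpha\in(0,1]$ and $0<\tau\le1/(2\|G\|_\Gamma^2)$, and put*
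$$q=(1-2\tau\mu^2)^{1/2},\qquad \tilde q=\frac{1+q}{2},\qquad \varepsilon=\min\Big\{1,\frac{1-q}{2\alpha q}\Big\},$$
*with $\varepsilon=1$ if $q=0$. With $r$ as in Theorem 1, let $\mathcal B=\{x:\|x-x^\star\|_\Gamma\le r\}$ and*
$$c_2=\frac r{\sigma_K},\qquad c_1=\frac{(1-\tilde q)\,c_2}{2(1+\varepsilon)\tau\|G\|_\Gamma}.$$
*If $\|\eta\|_2\le c_1\sigma_K$ and $\|x_0-x^\star\|_\Gamma\le c_2\sigma_K$, then the following hold for every $n$.*

1. *Forward invariance: for all $k$, the points $x_k$ and $v_{k+1}$ lie in $\mathcal B$, and the Cadzow iterates started at $T_P(v_{k+1})$ lie in $\mathcal G_\delta$.*
2. *Geometric confinement: for all $k$,*
$$\|x_k-x^\star\|_\Gamma\le\tilde q^{\,k}\|x_0-x^\star\|_\Gamma+\frac{8\|G\|_\Gamma}{\mu^2}\|\eta\|_2 .$$
*In particular, $\limsup_k\|x_k-x^\star\|_\Gamma\le8\|G\|_\Gamma\|\eta\|_2/\mu^2$.*
3. *Stability of local minimizers: if $\bar x$ minimizes $\|Gx-y\|_2$ over the fixed points of $H_n$ in $\mathcal B$, then*
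$$\|\bar x-x^\star\|_\Gamma\le\frac2\mu\|\eta\|_2 .$$

*See Section S.IV for the proof.*

**Remark 2 (Comparison with [6]).** This is [6, Theorem 2] without the nontangentiality hypothesis, and with the same expressions for $c_1$ and $c_2$ in terms of $r$. The proof works for any radius $r$ on which parts 1 and 2 of Theorem 1 hold, so our particular choice of $r_0$ loses nothing. By Remark 1, $c_1$ and $c_2$ can moreover be chosen independently of $x^\star$.

## IV. Conclusion

The local convergence of GCPGD follows from an error bound for Toeplitz matrices and the monotonicity of $e+\varepsilon D$. The argument applies to every stream of $K$ Diracs, and gives a basin whose radius is at least a signal-independent multiple of $\sigma_K$. That multiple is conservative. In particular, it does not verify the additional hypothesis $r_0\ge r_\delta/2$ under which [6] derives closed-form noise thresholds. Its best dependence on $N$ and $K$ remains to be determined.

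---

# Supplementary Material

## S.I. Proof of Lemma 1 (Error Bound)

Write $X=T_P(x)$ and $d=d(X)=\|X-\hat X\|_F$.

*Step 1: the first $K$ rows of $\hat X$ control all its rows.* Put $\Delta=\hat X-X^\star$. By (1),
$$\|\Delta\|_2\le d+e(X)\le2e(X)\le\frac{\sigma_K}{2\beta}.$$
By (2), $\sigma_K(JX^\star)\ge\sigma_K/\beta$, so Weyl's inequality gives $\sigma_K(J\hat X)\ge\sigma_K/(2\beta)$. The $K$ rows of $J\hat X$ are therefore independent, and they span the row space of $\hat X$. Hence $\hat X=BJ\hat X$ with $B=\hat X(J\hat X)^\dagger$, where $\dagger$ denotes the pseudoinverse. By (2) again, $\hat X=RJ\hat X+(I-RJ)\Delta$, so
$$B=R+(I-RJ)\,\Delta\,(J\hat X)^\dagger,\qquad \|B\|_2\le\beta+(1+\beta)\le3\beta .$$

*Step 2: a filter nearly annihilates $x$.* The last $K+1$ columns of $\hat X$ are linearly dependent. Choose a unit vector $h\in\mathbb C^{K+1}$ such that $\hat Xh'=0$, where $h'=(0,h)\in\mathbb C^{P+1}$. Put $h''=(h,0)\in\mathbb C^{P+1}$ and $u=C_hx$. Since $X$ is Toeplitz,
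$$Xh'=(u_0,\dots,u_{N-P-1}),\qquad Xh''=(u_{P-K},\dots,u_{N-K-1}).$$
The first vector equals $(X-\hat X)h'$, so its norm is at most $d$. Since $P\le N-P$, its entries include those of $JXh''=(u_{P-K},\dots,u_{P-1})$. Thus $\|JXh''\|_2\le d$, and $\|J\hat Xh''\|_2\le2d$. By Step 1,
$$\|Xh''\|_2\le\|BJ\hat Xh''\|_2+d\le(6\beta+1)d .$$
Every entry of $u$ occurs in $Xh'$ or in $Xh''$, so $\|u\|_2\le(6\beta+2)d\le8\beta d$.

*Step 3: correct $x$.* By the definition of $\gamma$, the equation $C_hw=u$ has a solution with $\|w\|_2\le\|u\|_2/\gamma$. Then $C_h(x-w)=0$. So the kernel of $T_P(x-w)$ contains the $P+1-K$ zero-padded shifts of $h$, which are linearly independent. Hence $T_P(x-w)\in\mathcal E$, and
$$D(X)\le\|T_P(w)\|_F\le\sqrt{P+1}\,\|w\|_2\le\kappa d .\qquad\blacksquare$$

## S.II. Proof of Lemma 2 (One-Step Estimate)

We use the rescaling argument of [6]. Put $\rho=\rho(X)$ and $E=X-\hat X$. We claim that
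$$2\operatorname{Re}\langle E,\hat X-Y\rangle\ge-\rho\,\|\hat X-Y\|_F^2 .$$
If $\rho=0$, then $E=0$ and the claim is trivial. Otherwise, $\hat X+E/\rho$ is obtained from $X$ by dividing the trailing singular values by $\rho$, which leaves them at most $\sigma_K(X)$. So $\hat X$ is a nearest point of $\mathcal H_K$ to this matrix too, and
$$\|E/\rho\|_F^2\le\|E/\rho+\hat X-Y\|_F^2 .$$
Expanding the right side gives the claim. Consequently,
$$\|X-Y\|_F^2=\|E+\hat X-Y\|_F^2\ge d(X)^2+(1-\rho)\|\hat X-Y\|_F^2 .$$
Finally, $\|F(X)-Y\|_F\le\|\hat X-Y\|_F$, because the orthogonal projection $\Pi_{\mathbb T_P}$ fixes $Y$. $\blacksquare$

## S.III. Proof of Theorem 1 (Local Regularity of the Denoiser)

Let $X\in\mathbb T_P$ satisfy $e(X)\le2r_0=\varepsilon\theta\sigma_K/2$, and write $d,D,e,\rho$ for the values at $X$. Since $\theta\le1/(2\beta)\le1/2$, Lemma 1 applies and gives $d^2\ge3\theta D^2$. Weyl's inequality gives $\sigma_K(X)\ge\sigma_K/2$, so by (1),
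$$\rho\le\frac{2D}{\sigma_K}\le\frac{2e}{\sigma_K}\le\varepsilon\theta\le\theta .\tag{S1}$$
In particular, $F(X)$ is uniquely defined.

Lemma 2, with $Y$ a nearest point of $\mathcal E$ to $X$, gives
$$D(F(X))\le\Big(\frac{1-3\theta}{1-\theta}\Big)^{1/2}D\le D-\theta D,\tag{S2}$$
because $1-3\theta\le(1-\theta)^3$. With $Y=X^\star$, it gives
$$e(F(X))\le(1-\rho)^{-1/2}e\le e+\rho e\le e+\frac{2e}{\sigma_K}D\le e+\varepsilon\theta D,\tag{S3}$$
where we used $\rho\le1/2$ and (S1). Adding $\varepsilon$ times (S2) to (S3), we obtain
$$e(F(X))+\varepsilon D(F(X))\le e(X)+\varepsilon D(X).$$

By induction on $n$, the iterates are uniquely defined and
$$e(X_n)+\varepsilon D(X_n)\le e(X_0)+\varepsilon D(X_0)\le(1+\varepsilon)\,e(X_0)\le\min\{2r_0,r_\delta\}.$$
This proves part 2, and (S2) proves part 3. For part 1, the bound $e(X_n)\le r_\delta$ and Weyl's inequality give $\sigma_K(X_n)\ge\sigma_K-r_\delta>0$ and
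$$\rho(X_n)\le\frac{r_\delta}{\sigma_K-r_\delta}=1-\delta .\qquad\blacksquare$$

## S.IV. Proof of Theorem 2 (Convergence of GCPGD)

The recursion is that of [6]. The operator $A=\Gamma^{-1}G^HG$ is self-adjoint for the inner product of $\|\cdot\|_\Gamma$, and $\langle Au,u\rangle_\Gamma=\|Gu\|_2^2$. Its spectrum thus lies in $[\mu^2,\|G\|_\Gamma^2]$, so $I-2\tau A$ has norm at most $q^2\le q$. By (3),
$$v_{k+1}-x^\star=(I-2\tau A)(x_k-x^\star)+2\tau\,\Gamma^{-1}G^H\eta .$$
With $s_k=\|x_k-x^\star\|_\Gamma$ and $b=2\tau\|G\|_\Gamma\|\eta\|_2$, this gives $\|v_{k+1}-x^\star\|_\Gamma\le qs_k+b$. The hypotheses and the choice of $\varepsilon$ ensure that
$$s_0\le r,\qquad(1+\alpha\varepsilon)q\le\tilde q,\qquad(1+\varepsilon)b\le(1-\tilde q)r .$$

*Part 1.* Suppose $s_k\le r$. Then $qs_k+b\le r$, so $v_{k+1}\in\mathcal B$. By Theorem 1, its Cadzow iterates lie in $\mathcal G_\delta$, and
$$s_{k+1}\le(1+\alpha\varepsilon)\|v_{k+1}-x^\star\|_\Gamma\le\tilde q\,s_k+(1+\varepsilon)b\le r.\tag{S4}$$
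Part 1 follows by induction.

*Part 2.* We have $1-\tilde q\ge(1-q^2)/4=\tau\mu^2/2$. Iterating (S4) therefore gives
$$s_k\le\tilde q^{\,k}s_0+\frac{2b}{1-\tilde q}\le\tilde q^{\,k}s_0+\frac{8\|G\|_\Gamma}{\mu^2}\|\eta\|_2 .$$

*Part 3.* The signal $x^\star$ is a fixed point of $H_n$ in $\mathcal B$, so $\|G\bar x-y\|_2\le\|\eta\|_2$. Hence
$$\mu\|\bar x-x^\star\|_\Gamma\le\|G(\bar x-x^\star)\|_2\le2\|\eta\|_2 .\qquad\blacksquare$$

## S.V. Proof of Proposition 1 (Sharper Inner Rate)

This section is not needed for Theorem 2. It uses one further fact [16, Lemma 2.1]: near a point of a smooth submanifold, the nearest-point projection is $C^1$, and its derivative at that point is the orthogonal projection onto the tangent space. Thus $F$ is $C^1$ near $X^\star$, with derivative $\Pi_{\mathbb T_P}\Pi_{\mathcal S}$ at $X^\star$.

By part 2 of Theorem 1, it suffices to show that $D(F(Z))\le\bar c\,D(Z)$ for all Toeplitz $Z$ near $X^\star$. Suppose this fails along a sequence $Z_l\to X^\star$. Then $D(Z_l)>0$, since $F$ fixes every point of $\mathcal E$. Let $Y_l\in\mathcal E$ be nearest to $Z_l$, so that $Y_l\to X^\star$. After passing to a subsequence, $W_l=(Z_l-Y_l)/D(Z_l)$ tends to some $W\in\mathbb T_P$ of norm one.

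We claim that $W\perp\mathcal T$. For large $l$, Step 2 of Section S.I, applied to $Y_l$ with $d=0$, gives a unit filter $h_l$ that annihilates $T_P^{-1}(Y_l)$. Along a subsequence, $h_l\to h$ with $C_hx^\star=0$. Since $(C_hx^\star)_i=\sum_ka_kz_k^{i-M}p_h(z_k)$, the polynomial $p_h$ vanishes at all $K$ nodes.

For large $l$, therefore, $p_{h_l}$ has $K$ distinct nonzero roots $\zeta_{k,l}\to z_k$, and the vectors $(\zeta_{k,l}^m)_m$ span $\ker C_{h_l}$. So $T_P^{-1}(Y_l)$ is a combination of these vectors, with nonzero coefficients because $Y_l$ has rank $K$. Varying the coefficients and the nodes keeps the matrix in $\mathcal E$. Since $Y_l$ is a nearest point, $W_l$ is orthogonal to the images under $T_P$ of $(\zeta_{k,l}^m)_m$ and $(m\zeta_{k,l}^m)_m$. The claim follows in the limit.

Since $F(Y_l)=Y_l$, we conclude that
$$\bar c<\frac{D(F(Z_l))}{D(Z_l)}\le\frac{\|F(Z_l)-F(Y_l)\|_F}{\|Z_l-Y_l\|_F}\longrightarrow\|\Pi_{\mathbb T_P}\Pi_{\mathcal S}W\|_F\le c^2 .$$
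The last inequality applies the definition of $c$ twice, to $W\in\mathbb T_P\ominus\mathcal T$ and to $\Pi_{\mathcal S}W\in\mathcal S\ominus\mathcal T$. This contradicts $\bar c>c^2$. $\blacksquare$
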